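\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\vote}{\mathit{Vote}}
\newcommand{\PE}{\mathit{PE}}

\begin{document}
\title{One Juror Who Knows Enough: Finite-Size Jury Theorems for Deliberating Crowds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Finite-Size Jury Theorems for Deliberating Crowds}
\institute{}
\maketitle

\begin{abstract}
In the deliberation model of Bauer and Haret, each of $n$ agents samples $k$ items from a pool of evidence about two alternatives, and dissenters disclose what supports their view. Their jury theorem is a limit statement for a fixed pool and for odd $k$ outside an interval. We prove a version for every pool, every $k$ and every $n$. Under uniform sampling, the better alternative fails to win with probability at most $(1-q)^n+C/\sqrt n$, where $C$ is an absolute constant and $q$ is the probability that an agent's evidence for it outnumbers all the opposing evidence. Neither term can be dropped. When $k$ and the two sides of the pool grow in fixed proportions, we find a critical sampling fraction. Above it, groups of all sizes are right with high probability. Below it, small groups are right, larger ones are wrong, and recovery, if it occurs, takes exponentially many agents. Finally, for a fixed pool, we determine the limiting outcome under biased sampling.
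\end{abstract}

\section{Introduction}
Discussion lets a group use knowledge that none of its members has alone, which is a central argument for deliberating before a vote \cite{Landemore}. But people choose what to say, and a group that hears a one-sided selection of the facts can end up agreeing on the worse option \cite{Stasser}.

Bauer and Haret \cite{BH} capture both possibilities in one model. There are $m$ items of evidence, of which $\ell$ support an alternative $a$ and $r=m-\ell<\ell$ support an alternative $b$. Every agent samples $k$ items, and those who are outvoted publish their evidence for the side they favor. Fix $m$, $\ell$ and an odd $k$, and let the number $n$ of agents grow. Their theorem says that, with probability tending to $1$, alternative $b$ wins if $k\le r$, while $a$ wins if $r<k<m(r-1)/\ell$ or $k>m(r+1)/\ell$.

This leaves out some values of $k$. More importantly, it does not say how large a group must be for the conclusion to apply, and the answer can be extreme. For $m=100$, $\ell=60$ and $k=41$ the limiting winner is $a$. Yet we will see that every group with between one thousand and ten billion members chooses $b$ with probability above $0.99$. Our aim is to find out which groups are actually wise.

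\paragraph{Contributions.}
Call an agent a \emph{stalwart} if they sample more than $r$ items for $a$, and let $q$ be the probability of this. Our main result, Theorem~\ref{thm:main}, gives
\[
\Pr[a\text{ does not win}]\le (1-q)^n+C/\sqrt n
\]
under uniform sampling, with one constant $C$ for all $m,\ell,k,n$. For fixed $m$, $\ell$ and $k<2r$, the probability that $b$ wins is asymptotic to $(1-q)^n$. The second term accounts for tied votes, and its order is optimal. In particular, for a fixed pool, $a$ is the limiting winner exactly when $k>r$.

Theorem~\ref{thm:growth} lets the pool grow, with $\ell/m\to\lambda\in(1/2,1)$ and $k/m\to\kappa\in(0,2-2\lambda)$. It identifies a critical value $\kappa_c(\lambda)$ above which accuracy tends to $1$ uniformly in the group size. Below $\kappa_c$ it locates the sizes at which accuracy is lost and, if $k>r$, regained. It also gives the limiting accuracy within these transitions, apart from explicit boundary cases.

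Theorem~\ref{thm:biased} returns to a fixed pool. It determines the limiting outcome for every sampling distribution whose support consists of all sets of certain sizes. This includes the salience model that \cite{BH} explores by simulation.

\paragraph{Related Literature.}
The closest work is \cite{BH}, and we know of no later strengthening of its theorem. We take from it the model, the pattern of a reversal followed by a rally, and the pairing argument behind Lemma~\ref{lem:pair}. The quantity $q$ appears there as the limiting share of $a$-voters after one round. The rally in \cite{BH} relies on these voters jointly holding all the evidence for $a$, whereas we use the fact that one of them is enough.

The model builds on the disclosure protocols of Chingoma and Haret \cite{CH}. Ding and Pivato \cite{DP} and Dietrich and Spiekermann \cite{DS} give other accounts of how sharing evidence affects the Condorcet Jury Theorem \cite{Grofman}. Mansuri et al.~\cite{Mansuri} find a threshold in a model where dissent may be withheld. Accuracy that is not monotone in group size is known from other models \cite{Bate,Kao}. The expression $1-(1-q)^n$ is the classical formula for a group that succeeds whenever one member does \cite{Lorge}; here it is derived from the protocol.

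\paragraph{Outline.}
Section~\ref{sec:model} recalls the model and Section~\ref{sec:main} builds up to the main theorem. Section~\ref{sec:growth} treats growing pools, Section~\ref{sec:biased} treats biased sampling, and Section~\ref{sec:discussion} concludes. All proofs are in the Appendix.

\section{Model}\label{sec:model}
We follow \cite{BH}. The evidence pool $E$ has $m$ items and is the disjoint union of $A$, which supports $a$, and $B$, which supports $b$. We write $\ell=|A|$ and $r=|B|$ and assume $1\le r<\ell$, so that $a$ is the better alternative.

Each agent $i\in\{1,\dots,n\}$ starts with a set $E_i\subseteq E$, and we put $A_i=E_i\cap A$ and $B_i=E_i\cap B$. At round $t$ there is a set $\PE^t$ of \emph{public evidence}, with $\PE^0=\emptyset$. Agent $i$ votes for the alternative with more items in $E_i\cup\PE^t$, and abstains if the two numbers are equal. The \emph{collective decision} $\vote^t(n)$ is the alternative with more votes, or $\emptyset$ if the votes are tied.

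An agent \emph{dissents} at $t$ if they vote for one alternative and $\vote^t(n)$ is the other. Thus nobody dissents from a tie. To obtain $\PE^{t+1}$, every dissenter adds to $\PE^t$ all their items for the alternative they voted for. Deliberation \emph{terminates by round $t$} if public evidence never grows beyond $\PE^t$. The final decision is $\vote^*(n)$, and we say that $x$ \emph{wins} if $\vote^*(n)=x$.

Except in Section~\ref{sec:biased}, the $E_i$ are independent uniform $k$-subsets of $E$, where $1\le k\le m$. Then
\[
h(j):=\Pr\big[|A_i|=j\big]=\binom{\ell}{j}\binom{r}{k-j}\Big/\binom mk .
\]
An agent initially votes for $a$, votes for $b$ or abstains with probabilities $p_a$, $p_b$ and $p_\emptyset$. Agent $i$ is a \emph{stalwart} if $|A_i|>r$, which has probability $q=\sum_{j>r}h(j)$. Note that $q>0$ exactly when $k>r$, and $p_b>0$ exactly when $k<2r$. We abbreviate ``with probability tending to $1$'' to \emph{whp}.

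\begin{example}\label{ex:small}
Let $A=\{a_1,\dots,a_4\}$, $B=\{b_1,b_2\}$ and $k=3$, and let five agents hold
\[
\{a_1,a_2,a_3\},\ \{a_1,a_4,b_1\},\ \{a_2,a_4,b_2\},\ \{a_3,b_1,b_2\},\ \{a_4,b_1,b_2\}.
\]
At first $a$ leads by three votes to two. Then $B$ is disclosed, agents $2$ and $3$ abstain, and $b$ takes the lead. Agent $1$, a stalwart, replies and convinces everyone of $a$. Had agent $1$ drawn $b_1$ in place of $a_3$, there would have been no reply and $b$ would have won. Had agent $5$ been absent, round one would have ended in a tie and the stalwart would never have spoken.
\end{example}

\section{A Jury Theorem for Every Group Size}\label{sec:main}
Example~\ref{ex:small} shows two ways to fail: the group may lack a stalwart, or it may get stuck in a tie. We estimate them in turn.

\paragraph{The stalwart.}
The first step involves no probability. Put $K=\min(k,r)$.

\begin{lemma}\label{lem:det}
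For any initial evidence sets of size at most $k$, it holds that:
\begin{itemize}
\item[\textup{(a)}] if nobody initially votes for $b$, nothing is ever disclosed;
\item[\textup{(b)}] if there is a stalwart and $\vote^t(n)=b$, then everyone votes for $a$ from round $t+1$ on; hence $b$ cannot win in the presence of a stalwart;
\item[\textup{(c)}] if there is no stalwart, $\vote^0(n)=a$, and the initial $b$-voters jointly hold at least $K$ items of $B$, then deliberation terminates by round one and $b$ wins.
\end{itemize}
\end{lemma}

\paragraph{The reversal.}
To apply part (c) we need $a$ to take the initial lead even when there are no stalwarts.

\begin{lemma}\label{lem:pair}
If $k<2r$, then $p_a-q>p_b>0$.
\end{lemma}

\noindent
For $k<2r$ we may therefore define
\[
\eta=\big(\sqrt{p_a-q}-\sqrt{p_b}\big)^2>0,
\qquad
\varepsilon_n=e^{-n\eta}+k\,e^{-np_b/5}.
\]

\begin{proposition}\label{prop:b}
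If $k<2r$, then $\Pr[\vote^*(n)=b]\ge(1-\varepsilon_n)(1-q)^n$ for all $n$.
\end{proposition}

\noindent
The two terms of $\varepsilon_n$ correspond to $a$ not taking the initial lead and to the dissenters holding too little. Since they need only $K$ items, an expected number of dissenters of order $\ln k$ is enough, however large the pool.

\paragraph{The deadlock.}
Ties take more work. While $a$ leads, each disclosure can create new dissenters, who make further disclosures. The lead may thus shrink over many rounds, and we must show that it is unlikely to stop exactly at zero.

For $P\subseteq B$ and $S\subseteq E$ let
\[
\sigma_P(S)=\operatorname{sgn}\big(|S\cap A|-|(S\cap B)\cup P|\big).
\]
This is the vote of an agent who holds $S$ when $P$ is public, with $1$ for $a$ and $-1$ for $b$. We write just $\sigma_P$ when $S$ is a random initial draw.

\begin{lemma}\label{lem:swap}
If $k<2r$ and $P\subseteq B$, it holds that:
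\begin{itemize}
\item[\textup{(a)}] $\Pr[\sigma_P=0]\le 2/3$, provided that $k>r$ or $P=\emptyset$;
\item[\textup{(b)}] $\Pr[\sigma_P=-1\text{ and }e\in S]\ge\frac km\Pr[\sigma_P=-1]$ for every $e\in B\setminus P$.
\end{itemize}
\end{lemma}

\begin{proposition}\label{prop:tie}
There is an absolute constant $C$ such that, for all $m,\ell,k,n$,
\[
\Pr[\text{there is a stalwart and }\vote^*(n)=\emptyset]\le C/\sqrt n .
\]
\end{proposition}

\noindent
The idea is that stalwarts and $b$-voters are unlikely to occur in the same group unless $2r-k=O(\log n)$. In that case one dissenter reveals all but $O(\log n)$ items of $B$, and the rest come out as soon as dissent is widespread. This leaves only two real opportunities for a tie.

Together, these results give our jury theorem.

\begin{theorem}\label{thm:main}
Under uniform sampling, with $C$ an absolute constant, it holds that:
\begin{itemize}
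\item[\textup{(a)}] for all $m,\ell,k,n$,
\[
\Pr[\vote^*(n)\ne a]\le(1-q)^n+C/\sqrt n;
\]
\item[\textup{(b)}] for all $m,\ell,k,n$ with $k<2r$,
\[
(1-\varepsilon_n)(1-q)^n\le\Pr[\vote^*(n)=b]\le(1-q)^n;
\]
\item[\textup{(c)}] if $n\to\infty$ and $m,\ell,k$ vary arbitrarily with $n$, subject to $k<2r$, then $a$ wins whp whenever $np_b\to0$ or $nq\to\infty$. If $np_b-5\ln k\to\infty$, then $a$ wins whp if and only if $nq\to\infty$.
\end{itemize}
In particular, for fixed $m,\ell,k$, whp $a$ wins if $k>r$ and $b$ wins if $k\le r$.
\end{theorem}

\noindent
For $k\ge2r$ nobody votes for $b$, so there is nothing to deliberate. For fixed parameters, termination by round two whp also extends to every $k$ (Theorem~\ref{thm:biased}).

The order $1/\sqrt n$ in (a) is optimal. Take $m=6$, $\ell=4$ and $k=3$. Except with exponentially small probability, $a$ leads at first and $\PE^1=B$. The variable $\sigma_B$ takes the values $1,0,-1$ with probabilities $1/5,3/5,1/5$. By the local central limit theorem, round one is tied with probability $\Theta(1/\sqrt n)$.

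Part (b) gives the example from the introduction. For $m=100$, $\ell=60$ and $k=41$ we have $p_b>0.044$, $\eta>0.5$ and $q<1.1\cdot10^{-13}$. Hence $b$ wins with probability above $0.99$ for $10^3\le n\le10^{10}$.

\section{A Growing Pool of Evidence}\label{sec:growth}
Theorem~\ref{thm:main} suggests a race. Dissenters appear at group size about $1/p_b$, stalwarts at about $1/q$, and the danger lies in between. To make this precise, throughout this section we let $m\to\infty$ with
\[
\ell/m\to\lambda\in(1/2,1),\qquad \rho=1-\lambda,\qquad k/m\to\kappa\in(0,2\rho).
\]

\paragraph{Rare agents.}
Let $H(u)=-u\ln u-(1-u)\ln(1-u)$, and put
\[
I(x)=H(\kappa)-\lambda H\Big(\frac x\lambda\Big)-\rho H\Big(\frac{\kappa-x}\rho\Big),
\qquad \alpha=I(\kappa/2).
\]
The function $I$ is strictly convex, with minimum $0$ at $\lambda\kappa>\kappa/2$, so $\alpha>0$. It measures how rare it is to draw about $xm$ items of $A$.

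When about $\theta m$ items of $B$ are public, where $0\le\theta\le\rho$, we split a draw into three parts: items of $A$, public items of $B$, and other items of $B$. Define
\[
F_\theta(x,y,z)=H(\kappa)-\lambda H\Big(\frac x\lambda\Big)-\theta H\Big(\frac y\theta\Big)-(\rho-\theta)H\Big(\frac z{\rho-\theta}\Big)
\]
on the points of $[0,\lambda]\times[0,\theta]\times[0,\rho-\theta]$ with $x+y+z=\kappa$, reading $0\cdot H(0/0)$ as $0$. With $\min\emptyset=\infty$, let
\[
J(\theta)=\min\{F_\theta(x,y,z):x\ge\theta+z\},
\qquad
\theta_-=\frac{\kappa(\lambda-\rho)}{1-\kappa}.
\]

\begin{lemma}\label{lem:rates}
If $P\subseteq B$ and $|P|/m\to\theta$, it holds that:
\begin{itemize}
\item[\textup{(a)}] $p_b$ and $1-p_a$ are both $e^{-(\alpha+o(1))m}$, and, for each $\delta>0$, an initial $b$-voter has $|B_i|\le(\kappa/2+\delta)m$ except with exponentially small conditional probability;
\item[\textup{(b)}] whp $\sigma_P=1$ if $\theta<\theta_-$, and whp $\sigma_P=-1$ if $\theta>\theta_-$;
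\item[\textup{(c)}] $\limsup\frac1m\ln\Pr[\sigma_P=1]\le-J(\theta)$, and for $\theta<\kappa$ the limit exists and equals $-J(\theta)$.
\end{itemize}
\end{lemma}

\noindent
Since $q=\Pr[\sigma_B=1]$, the race is decided by comparing $J(\rho)$ with $\alpha$.

\begin{lemma}\label{lem:shape}
It holds that:
\begin{itemize}
\item[\textup{(a)}] there is $\kappa_c=\kappa_c(\lambda)\in[\rho,\rho/\lambda)$ such that $J(\rho)>\alpha$ for $\kappa<\kappa_c$ and $J(\rho)<\alpha$ for $\kappa>\kappa_c$. It is the unique $\kappa\in(\rho,\rho/\lambda)$ with $I(\rho)=I(\kappa/2)$ if there is one, and $\rho$ otherwise;
\item[\textup{(b)}] if $\kappa<\kappa_c$, there is $\theta_+\in(\theta_-,\rho)$, with $\theta_+\le\kappa$, such that $J<\alpha$ on $[0,\theta_+)$ and $J>\alpha$ on $(\theta_+,\rho]$.
\end{itemize}
\end{lemma}

\paragraph{The first dissenters.}
Now consider a group just large enough to contain dissenters. Its fate depends on how much they disclose.

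\begin{lemma}\label{lem:after}
Let $n=e^{(\alpha+o(1))m}$. Condition on the set of initial $b$-voters and on their evidence. Suppose that there are at most $m^2$ of them, and that the union $P$ of their sets $B_i$ satisfies $|P|/m\to\theta>0$. Then:
\begin{itemize}
\item[\textup{(a)}] if $J(\theta)>\alpha$, then $b$ wins whp;
\item[\textup{(b)}] if $\theta>\theta_-$ and $\Pr[\sigma_P=1]\ge e^{-(\alpha-\delta)m}$ for a fixed $\delta>0$, then $a$ wins whp;
\item[\textup{(c)}] if $\theta<\theta_-$ and $J(\rho)>\alpha$, then $b$ wins whp.
\end{itemize}
\end{lemma}

\noindent
Intuitively, a large disclosure leaves no $a$-voter to answer it. A small one leaves $a$ in the lead, so its supporters stay silent while new dissenters bring out the rest of $B$. An intermediate disclosure overturns the majority while some $a$-voters remain, and they reply.

It turns out that $d$ dissenters disclose about $\theta_dm$ items, where
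\[
\theta_d=\rho\big(1-(1-\kappa/(2\rho))^d\big).
\]
For $\kappa<\kappa_c$, the harmless numbers of dissenters are therefore
\[
W=\{0\}\cup\{d\ge1:\theta_-<\theta_d<\theta_+\}.
\]

\begin{theorem}\label{thm:growth}
Under uniform sampling and the scaling of this section, it holds that:
\begin{itemize}
\item[\textup{(a)}] if $\kappa>\kappa_c$, then $\inf_{n\ge1}\Pr[\vote^*(n)=a]\to1$;
\item[\textup{(b)}] if $\kappa<\kappa_c$ and $n=n(m)$, then:
\begin{itemize}
\item[\textup{(b$_1$)}] if $np_b\to0$, then $a$ wins whp;
\item[\textup{(b$_2$)}] if $np_b\to c\in(0,\infty)$ and no $\theta_d$ equals $\theta_-$ or $\theta_+$, then
\[
\Pr[\vote^*(n)=a]\to\sum_{d\in W}e^{-c}\frac{c^d}{d!};
\]
\item[\textup{(b$_3$)}] if $np_b\to\infty$, then $a$ wins with probability $1-e^{-nq}+o(1)$ and $b$ wins with probability $e^{-nq}+o(1)$.
\end{itemize}
\end{itemize}
\end{theorem}

\noindent
Thus, for $\kappa<\kappa_c$, the group is wrong whp throughout the range $1/p_b\ll n\ll1/q$. The ratio of its endpoints is exponential in $m$, or infinite if $q=0$. For $\lambda=0.6$ we have $\kappa_c\approx0.571$. Sampling just over $40\%$ of the evidence makes an infinite crowd wise, but it takes about $57\%$ to make crowds of all sizes wise.

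\begin{example}
Let $\lambda=0.9$ and $\kappa=0.05$. Then $\theta_-\approx0.0421$, and $\theta_+=0.05$ because $J(\kappa)\approx0.005$ is below $\alpha\approx0.028$. As $\theta_1=0.025$, $\theta_2=0.04375$ and $\theta_3\approx0.0578$, we get $W=\{0,2\}$. In the setting of (b$_2$), one initial dissenter misleads the group, two do not, and three do.
\end{example}

\noindent
Lemma~\ref{lem:after} also shows that the logarithm in Theorem~\ref{thm:main}(c) is needed.

\begin{proposition}\label{prop:log}
Let $r=k\to\infty$, $\ell=9k$ and $np_b\sim\frac12\ln k$. Then $q=0$, and yet $a$ wins whp.
\end{proposition}

\section{Biased Sampling}\label{sec:biased}
We now fix the pool and let the $E_i$ be independent draws from a distribution $\mu$ on the nonempty subsets of $E$. Call $\mu$ \emph{rich} if $\mu(S)>0$ implies $\mu(S')>0$ whenever $|S'|=|S|$. Items may have different saliences and be correlated, and the number of items drawn may be random. Here $k$ denotes the largest size of a set in the support, and $p_a,p_b$ are computed under $\mu$.

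\begin{theorem}\label{thm:biased}
For fixed $m$, $\ell$ and rich $\mu$, as $n\to\infty$, it holds that:
\begin{itemize}
\item[\textup{(a)}] if $k>r$, then $a$ wins whp;
\item[\textup{(b)}] if $k\le r$, then whp the loser of the initial vote wins. Hence $\Pr[\vote^*(n)=a]$ tends to $0$, $1/2$ or $1$ according as $p_a>p_b$, $p_a=p_b$ or $p_a<p_b$.
\end{itemize}
In both cases deliberation terminates by round two whp.
\end{theorem}

\noindent
In the salience model of \cite{BH}, items of $A$ have weight $s/\ell$ and items of $B$ have weight $(1-s)/r$. An agent draws $k$ items one at a time without replacement, with probabilities proportional to these weights. This distribution is rich for $0<s<1$.

\begin{corollary}\label{cor:salience}
In the salience model with $k\le r$ there is $s^*\in(0,\ell/m)$ such that $\lim_{n\to\infty}\Pr[\vote^*(n)=a]$ is $1$ for $0<s<s^*$, is $1/2$ for $s=s^*$, and is $0$ for $s^*<s<1$.
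\end{corollary}

\noindent
The simulations in \cite{BH} show two peaks of accuracy as $s$ varies. By Corollary~\ref{cor:salience}, only the one at lower salience persists: at any fixed $s\in(s^*,1)$, accuracy vanishes as the group grows.

\section{Discussion}\label{sec:discussion}
Under uniform sampling, once dissent is common, a deliberating crowd is reliable exactly when it is likely to contain a member whom no opposing evidence can sway. Size helps by making such a member more likely. Size also makes dissent more likely, and below the critical sampling fraction the dissenters arrive first. Enlarging a panel can then make it much worse.

Some cases remain open. Theorem~\ref{thm:growth} excludes $\kappa=\kappa_c$ and, in (b$_2$), the coincidences $\theta_d=\theta_\pm$. For arbitrary parameter sequences, Theorem~\ref{thm:main}(c) gives no necessary condition when the expected number of dissenters is at most logarithmic in $k$. Proposition~\ref{prop:log} shows that stalwarts alone do not explain that range.

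\section*{Appendix}
We use three standard estimates.
\begin{itemize}
\item[(F1)] A hypergeometric variable $Y$ satisfies $\mathbb E[u^Y]\le e^{(u-1)\mathbb E[Y]}$ for all $u>0$. This follows from the comparison with the binomial in \cite[Theorem 4]{Hoeffding}.
\item[(F2)] A binomial variable with $L$ trials exceeds its mean by $\delta L$ with probability at most $e^{-2\delta^2L}$, and likewise for falling short \cite[Theorem 1]{Hoeffding}.
\item[(F3)] For $0<j<L$, a binomial variable with $L$ trials and any success probability equals $j$ with probability at most $\sqrt{L/(2\pi j(L-j))}$. This follows from the bound on binomial coefficients in \cite[Ch.~10, Lemma 7]{MS}.
\end{itemize}

\begin{proof}[Lemma~\ref{lem:det}]
(a) The initial decision is $a$ or a tie, and nobody dissents.

(b) A stalwart always votes for $a$, and so dissents at $t$. From then on more than $r$ items of $A$ are public, and everyone votes for $a$.

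(c) Every agent has $|A_i|\le K$. In round one at least $K$ items of $B$, and none of $A$, become public, so nobody votes for $a$. The initial $b$-voters exist because $K\ge1$, and they still vote for $b$. The decision is $b$ and nobody dissents. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:pair}]
We have $p_a-q=\sum_j h(j)$ and $p_b=\sum_j h(k-j)$, where both sums run over the nonempty range $k/2<j\le K$. Pair the terms as in \cite{BH}. Both members of each pair are positive, and
\[
\frac{h(j)}{h(k-j)}=\prod_{u=k-j}^{j-1}\frac{\ell-u}{r-u}>1 .
\]
Summing over $j$ gives the claim. \qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:b}]
Let $Z$ be the event that there is no stalwart. Partition $B$ into $K$ blocks, each of size at least $\lfloor r/K\rfloor\ge r/(2K)$. Given $|B_i|=j>k/2$, the set $B_i$ is a uniform $j$-subset of $B$. It misses a given block with probability at most
\[
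\big(1-1/(2K)\big)^j\le e^{-1/4}<4/5 .
\]
So each agent is either a stalwart or an initial $b$-voter meeting this block with probability at least $q+p_b/5$. If the initial $b$-voters meet every block, they hold at least $K$ items of $B$. Lemma~\ref{lem:det}(c) and a union bound give
\begin{equation}\label{eq:cover}
\Pr[\vote^*(n)=b]\ge\Pr[Z,\ \vote^0(n)=a]-k(1-q-p_b/5)^n .
\end{equation}
Next put $u=\sqrt{p_b/(p_a-q)}$, which lies in $(0,1)$ by Lemma~\ref{lem:pair}. If $\vote^0(n)\ne a$, then $\prod_iu^{\sigma_\emptyset(E_i)}\ge1$. Taking the expectation of this product on $Z$,
\[
\Pr[Z,\ \vote^0(n)\ne a]\le\big((p_a-q)u+p_\emptyset+p_b/u\big)^n=(1-q-\eta)^n .
\]
The claim follows from $\Pr[Z]=(1-q)^n$ and $1-q-y\le(1-q)e^{-y}$ for $y\ge0$. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:swap}]
Call $|S\cap A|-|(S\cap B)\cup P|$ the \emph{lead} of $S$.

(a) We use a random chain, in the manner of Lubell \cite{Lubell}. Order $A$ and $B$ uniformly at random. For $j$ in the support of $h$, let $S_j$ consist of the first $j$ items of $A$ and the first $k-j$ items of $B$. If $X$ has law $h$ and is independent of the orders, then $S_X$ is a uniform $k$-subset.

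The lead of $S_j$ is strictly increasing in $j$, so it vanishes for at most one $j$. Such a $j$ satisfies $k/2\le j\le r$. It also satisfies $j<k$, because either $k>r$, or $P=\emptyset$ and $j=k/2$. It suffices to show that $h(j)\le2/3$ for these $j$. The integers $j$, $\ell-j$, $k-j$ and $r-k+j$ are all positive, so
\[
\frac{h(j-1)h(j+1)}{h(j)^2}
=\frac{j}{j+1}\cdot\frac{\ell-j}{\ell-j+1}\cdot\frac{k-j}{k-j+1}\cdot\frac{r-k+j}{r-k+j+1}\ge\frac1{16}.
\]
Hence $h(j-1)+h(j+1)\ge h(j)/2$, which gives $h(j)\le2/3$.

(b) Take a uniform $k$-subset not containing $e$, and replace a uniformly chosen element by $e$. The result is a uniform $k$-subset containing $e$. Adding $e$ lowers the lead by one, and removing an element raises it by at most one. So $\Pr[\sigma_P=-1\mid e\in S]\ge\Pr[\sigma_P=-1\mid e\notin S]$. The claim follows because $\Pr[e\in S]=k/m$. \qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:tie}]
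Let $T$ be the event in question. We may assume that $n$ exceeds a large absolute constant. On $T$ the stalwart votes for $a$ at the end, so somebody votes for $b$ at the end. By Lemma~\ref{lem:det}(a) there is then an initial $b$-voter. Thus $\Pr[T]\le n\min(q,p_b)$, and we may assume that
\[
q>n^{-3/2}\quad\text{and}\quad p_b>n^{-3/2}.
\]
In particular $r<k<2r$, which forces $k\ge3$.

\emph{Step 1: bounds on the parameters.}
Put $w=2r-k$, and let $Y=|B\setminus B_i|$, a hypergeometric variable. Agent $i$ initially votes for $b$ exactly when $Y<w/2$, and is a stalwart exactly when $Y>w$. Markov's inequality and (F1), with $u=1/2$ and $u=3/2$, give
\[
p_b\le2^{w/2}e^{-\mathbb E[Y]/2},\qquad q\le(2/3)^we^{\mathbb E[Y]/2}.
\]
Multiplying, $n^{-3}<(8/9)^{w/2}$. As $(9/8)^6>2$, we obtain
\begin{equation}\label{eq:w}
2^{w/2}\le n^{18}.
\end{equation}
With $j=\lfloor k/2\rfloor+1\ge2$ we also have $p_b\le\binom kj(r/m)^j\le(4r/m)^j$. So either $r/m\ge1/4$ or $n^{-3/2}<(4r/m)^2$. In both cases
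\begin{equation}\label{eq:k}
k/m>r/m\ge n^{-3/4}/4 .
\end{equation}

\emph{Step 2: a good event.}
Call $P\subseteq B$ \emph{weak} if $\Pr[\sigma_P=-1]<1/20$, and \emph{strong} otherwise. Call $P$ \emph{typical} for the sampled group if:
\begin{itemize}
\item[(i)] at least $n/4$ agents have $\sigma_P(E_i)\ne0$;
\item[(ii)] in case $P$ is weak, at most $n/10$ agents have $\sigma_P(E_i)=-1$;
\item[(iii)] in case $P$ is strong, every item of $B\setminus P$ is held by an agent with $\sigma_P(E_i)=-1$.
\end{itemize}
Let $\mathcal P_i=\{\emptyset\}\cup\{P:B_i\subseteq P\subseteq B\}$. Let $G$ be the event that, for every initial $b$-voter $i$, all members of $\mathcal P_i$ are typical.

Fix $i$ and condition on a value of $E_i$ that makes $i$ an initial $b$-voter. By \eqref{eq:w}, $|\mathcal P_i|\le n^{18}+1$. Fix $P\in\mathcal P_i$. Apply Lemma~\ref{lem:swap}(a) and (F2) to the other $n-1$ agents. Each of (i) and (ii) then fails with probability at most $e^{-c_0n}$, for an absolute $c_0>0$.

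In (iii), agent $i$ already accounts for all but fewer than $w/2$ items. By Lemma~\ref{lem:swap}(b), the condition fails for any one remaining item with probability at most $e^{-(n-1)k/(20m)}$. Using \eqref{eq:w} and \eqref{eq:k},
\[
\Pr[G^c]\le n(n^{18}+1)\big(2e^{-c_0n}+w\,e^{-(n-1)k/(20m)}\big)\le1/n .
\]

\emph{Step 3: two opportunities for a tie.}
Put $P_0=\emptyset$ and $D_{-1}=\emptyset$, and define, for all $t\ge0$,
\[
D_t=\{i:\sigma_{P_t}(E_i)=-1\},\qquad P_{t+1}=\bigcup_{i\in D_t}B_i .
\]
Since $\sigma_P$ is nonincreasing in $P$, both sequences are nondecreasing. Let $M(P)=\sum_i\sigma_P(E_i)$, and let $\tau\le\infty$ be the first $t$ for which $P_t$ is strong.

On $T$ the decision is never $b$, by Lemma~\ref{lem:det}(b). So it is $a$ until the first tied round $t$, and up to that round the public evidence is $P_0,\dots,P_t$. In particular $M(P_t)=0$.

On $T\cap G$ the set $B$ and all the sets $P_0,P_1,\dots$ are typical, since they belong to $\mathcal P_i$ for any initial $b$-voter $i$. A weak typical set has $M(P)\ge n/4-2n/10>0$, so $\tau\le t$. By (iii), $P_{\tau+1}=B$. Hence, on $T\cap G$, one of the following events occurs:
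\begin{itemize}
\item[($T_1$)] $\tau<\infty$, $|D_{\tau-1}|\le n/10$, (i) holds for $P_\tau$, and $M(P_\tau)=0$;
\item[($T_2$)] (i) holds for $B$, and $M(B)=0$.
\end{itemize}

\emph{Step 4: each opportunity is unlikely.}
Consider $L\ge3n/20$ independent, identically distributed signs $\pm1$, and let $0\le d\le n/10$. Their sum equals $d$ only if the number of positive signs is $(L+d)/2\in[L/2,5L/6]$. By (F3), this has probability at most
\begin{equation}\label{eq:anti}
\sqrt{36/(10\pi L)}\le3/\sqrt n .
\end{equation}

We expose the dissenters round by round, as is customary for cascades such as bootstrap percolation \cite{JLTV}. Fix $t$, and condition on $D_0,\dots,D_{t-1}$ and on the evidence of the agents in $D_{t-1}$. This determines $P_0,\dots,P_t$, and so it determines whether $\tau=t$. By monotonicity, the only constraint on any other agent is $\sigma_{P_{t-1}}(E_i)\ge0$, and there is no constraint if $t=0$. The other agents are therefore still independent and identically distributed.

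Condition further on which of them have $\sigma_{P_t}(E_i)\ne0$, and let $L$ be their number. Their votes are independent, identically distributed signs. For $T_1$ to occur with $\tau=t$, these signs must sum to $d=|D_{t-1}|\le n/10$, and we must have $L\ge n/4-d\ge3n/20$. By \eqref{eq:anti},
\[
\Pr[T_1,\ \tau=t]\le\frac3{\sqrt n}\Pr[\tau=t].
\]
Summing over $t$ gives $\Pr[T_1]\le3/\sqrt n$. Conditioning on which agents have $\sigma_B(E_i)\ne0$, and taking $d=0$, gives $\Pr[T_2]\le3/\sqrt n$. Altogether $\Pr[T]\le6/\sqrt n+1/n$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
Parts (a) and (b) follow from Lemma~\ref{lem:det}(b) and Propositions~\ref{prop:b} and~\ref{prop:tie}. They imply the statement about fixed parameters, since $q>0$ exactly when $k>r$.

(c) If $nq\to\infty$, apply (a). If $np_b\to0$, use Lemmas~\ref{lem:det}(a) and~\ref{lem:swap}(a), which bound the failure probability by $np_b+(2/3)^n$.

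Finally, suppose that $np_b-5\ln k\to\infty$ and that $nq$ is bounded along a subsequence. On this subsequence $(1-q)^n$ is bounded away from $0$. Condition on there being no stalwart. The number of agents who do not initially abstain tends to infinity in probability, because $np_b\to\infty$. By Lemma~\ref{lem:pair}, each of them independently votes for $a$ with probability above $1/2$. So $\vote^0(n)=a$ with conditional probability at least $1/2-o(1)$. By \eqref{eq:cover}, $b$ wins with probability at least
\[
(1/2-o(1))(1-q)^n-ke^{-np_b/5},
\]
which does not tend to $0$. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:rates}]
We use the method of types \cite{DZ}. The \emph{count vector} of a draw lists its numbers of items in $A$, $P$ and $B\setminus P$. There are at most $(m+1)^2$ such vectors. By Stirling's formula,
\[
\ln\binom uv=uH(v/u)+O(\ln m)
\]
uniformly for $0\le v\le u\le m$. So count vectors which, divided by $m$, converge to $(x,y,z)$ have probability $e^{-(F_\theta(x,y,z)+o(1))m}$. Every point in the domain of $F_\theta$ is such a limit, by rounding and adjusting $o(m)$ items. In the same way, $h(j)=e^{-(I(x)+o(1))m}$ whenever $j/m\to x$ and $h(j)>0$.

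(a) Both statements follow because $I$ is continuous and strictly decreasing to the left of $\lambda\kappa$, and $\kappa/2<\lambda\kappa$ is interior to its domain.

(b) Each count has variance at most $m$. So the lead of a draw, divided by $m$, converges in probability to
\[
\kappa\lambda-\theta-\kappa(\rho-\theta)=(1-\kappa)(\theta_--\theta).
\]

(c) Every limit point of scaled count vectors with $\sigma_P=1$ satisfies $x\ge\theta+z$. Compactness gives the upper bound. If $\theta<\kappa$, some point of the domain satisfies $x>\theta+z$: take $(\kappa,0,0)$ if $\kappa\le\lambda$, and any point with $x=\lambda$ otherwise. Convex combinations of this point with a minimizer satisfy the strict inequality and have values arbitrarily close to $J(\theta)$. Approximating them by count vectors gives the lower bound. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:shape}]
(a) By the inequality of arithmetic and geometric means,
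\[
\frac{d\alpha}{d\kappa}=\frac12\ln\frac{(1-\kappa)^2}{(2\lambda-\kappa)(2\rho-\kappa)}>0 .
\]
The quantity $J(\rho)=\min_{x\ge\rho}I(x)$ is infinite for $\kappa<\rho$, equals $I(\rho)$ for $\rho\le\kappa\le\rho/\lambda$, and is $0$ for $\kappa\ge\rho/\lambda$. For $\rho<\kappa<\rho/\lambda$ its derivative in $\kappa$ is $H'(\kappa)-H'((\kappa-\rho)/\rho)$. This is negative, since $(\kappa-\rho)/\rho<\kappa$. Thus $J(\rho)-\alpha$ is continuous and strictly decreasing for $\kappa\in[\rho,2\rho)$, and negative at $\rho/\lambda$. The claim follows.

(b) The function $J$ is finite exactly on $[0,\min(\kappa,\rho)]$. The map $(u,v)\mapsto uH(v/u)$ is continuous and concave, so $F$ is continuous and jointly convex in $(\theta,x,y,z)$. The constraints are linear, so $J$ is convex, and by compactness it is lower semicontinuous. It is therefore continuous on this interval.

By Jensen's inequality, $F_\theta\ge0$, with equality only at $\kappa(\lambda,\theta,\rho-\theta)$. So $J(\theta)=0$ exactly when $\theta\le\theta_-$. We have $\theta_-<\kappa$ because $\kappa<2\rho$, and $\theta_-<\rho$ because $J(\rho)>0$. By convexity, $J$ is strictly increasing on $[\theta_-,\min(\kappa,\rho)]$. Since $J(\rho)>\alpha>0$, the number $\theta_+=\sup\{\theta:J(\theta)<\alpha\}$ has the stated properties. \qed
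\end{proof}

\begin{proof}[Lemma~\ref{lem:after}]
The remaining $n-o(n)$ agents have independent draws, each conditioned on not initially voting for $b$. This event has probability $1-p_b\to1$. If each of these agents casts a given vote whp, then by Markov's inequality that vote has a majority whp. In particular, whp $\vote^0(n)=a$ and $\PE^1=P$.

(a) By Lemma~\ref{lem:rates}(c), the expected number of agents with $\sigma_P(E_i)=1$ tends to $0$. So whp round one ends with some $b$-voters and no $a$-voter.

(b) By Lemma~\ref{lem:rates}(b), whp $\vote^1(n)=b$. A draw with $\sigma_P=1$ initially votes for $a$, so the conditioning does not lower its probability. By symmetry, such a draw contains any given item of $A$ with probability at least $1/m$. Hence the agents with such draws fail to cover $A$ with probability at most
\[
m\exp\big(-(n-m^2)e^{-(\alpha-\delta)m}/m\big)\to0 .
\]
So whp they disclose all of $A$ in round two, and $a$ wins.

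(c) By Lemma~\ref{lem:rates}(b), whp $\vote^1(n)=a$. As $J(\rho)>\alpha$, whp there is no stalwart, and also $\theta<\theta_-<\rho$. For small $\delta>0$ put
\[
x=\kappa/2+\delta<\lambda\kappa,\qquad
\varphi=(\kappa-x)/\rho,\qquad
y=\varphi\theta,\qquad
z=\varphi(\rho-\theta).
\]
Then $z>0$ and $F_\theta(x,y,z)=I(x)<\alpha$. Moreover $\theta+z-x=\theta(1-\varphi)-2\delta$. This is positive for small $\delta$, because $\varphi<\kappa/(2\rho)<1$.

Fix count vectors approximating $(x,y,z)$. A draw with these counts has probability $e^{-(I(x)+o(1))m}$. It votes for $a$ initially and for $b$ once $P$ is public, and it contains a nonempty uniform subset of $B\setminus P$. By the estimate in (b), the agents with such draws cover $B\setminus P$ whp. Then $\PE^2=B$, nobody votes for $a$, and $b$ wins. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:growth}]
(a) Here $\kappa>\rho$, so $q=e^{-(J(\rho)+o(1))m}$, with $J(\rho)<\alpha$. Put $n_0=e^{(\alpha+J(\rho))m/2}$. For $n\le n_0$, the initial vote is unanimous for $a$ except with probability at most $n_0(1-p_a)\to0$. For $n>n_0$, Theorem~\ref{thm:main}(a) bounds the failure probability by $e^{-n_0q}+C/\sqrt{n_0}\to0$.

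(b$_1$) Whp agent $1$ initially votes for $a$ and nobody votes for $b$.

For the other parts, let $D$ be the number of initial $b$-voters, $P$ the union of their sets $B_i$, and $U=r-|P|$. Given who these agents are and the sizes of their sets $B_i$, the sets are independent and uniform. So the events $\{e\notin P\}$, for $e\in B$, are pairwise nonpositively correlated. Under this conditioning,
\begin{equation}\label{eq:U}
\mathbb E[U]=r\prod_{i}\Big(1-\frac{|B_i|}r\Big)\le r\Big(1-\frac k{2r}\Big)^{D},
\qquad \operatorname{Var}[U]\le\mathbb E[U],
\end{equation}
where the product runs over the initial $b$-voters. Lemma~\ref{lem:after} holds for every sequence of conditionings that meets its hypotheses. It can therefore be applied when $D\le m^2$ whp and $|P|/m\to\theta$ in probability.

(b$_2$) We have $n=e^{(\alpha+o(1))m}$, and $D$ converges in distribution to a Poisson variable with mean $c$. Given $D=0$, whp $a$ wins. Given $D=d\ge1$, Lemma~\ref{lem:rates}(a) and \eqref{eq:U} show that $|P|/m\to\theta_d$ in probability. We now use Lemma~\ref{lem:shape}.
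\begin{itemize}
\item If $\theta_d>\theta_+$, then $b$ wins whp by Lemma~\ref{lem:after}(a).
\item If $\theta_-<\theta_d<\theta_+$, then $\theta_d<\kappa$ and $J(\theta_d)<\alpha$. So $a$ wins whp by Lemmas~\ref{lem:rates}(c) and~\ref{lem:after}(b).
\item If $\theta_d<\theta_-$, then $b$ wins whp by Lemma~\ref{lem:after}(c).
\end{itemize}
Summing over $d$ gives the formula.

(b$_3$) By passing to subsequences, we may assume that $np_b\ge m$ always or that $np_b<m$ always. In the first case $q\to0$ and $\eta\to1$, so $\varepsilon_n\to0$ and $(1-q)^n=e^{-nq}+o(1)$. Parts (a) and (b) of Theorem~\ref{thm:main} give the claim. In the second case $n=e^{(\alpha+o(1))m}$ and $nq\to0$. Also $D\to\infty$ in probability and $D\le m^2$ whp. By \eqref{eq:U}, $|P|/m\to\rho$ in probability, and $b$ wins whp by Lemma~\ref{lem:after}(a). \qed
\end{proof}

\begin{proof}[Proposition~\ref{prop:log}]
Here $\lambda=0.9$, $\kappa=\rho=0.1$ and $n=e^{(\alpha+o(1))m}$. We keep the notation of the previous proof. We have $D\to\infty$ in probability and $D\le\ln k$ whp. By Lemma~\ref{lem:rates}(a), whp every initial $b$-voter has $|B_i|\le0.6r$. The conditional mean in \eqref{eq:U} then lies between $k\cdot0.4^{\ln k}\ge k^{0.08}$ and $r2^{-D}$. So $P\ne B$ whp, and $|P|/m\to\rho$ in probability, where $\rho>\theta_-=4/45$.

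If $P\ne B$, a draw consisting of $k=r$ items of $A$ has $\sigma_P=1$. Such a draw has probability $e^{-(I(\kappa)+o(1))m}$, and
\[
\alpha-I(\kappa)=0.9H(1/9)-0.9H(1/18)-0.1\ln2>0.05 .
\]
Lemma~\ref{lem:after}(b) applies. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:biased}]
Whp every set in the support of $\mu$ is drawn by some agent, and we assume this. Richness gives $p_a>0$, and makes the support invariant under permutations of $A$ and of $B$. So the initial $a$-voters jointly hold $A$, and the initial $b$-voters, if there are any, jointly hold $B$.

A sum of $n$ independent copies of a fixed $\{-1,0,1\}$-valued variable, not identically zero, is nonzero whp. Hence whp the initial vote is not tied. If it is $b$, then $A$ is disclosed and $a$ wins in round one. If it is $a$ and nobody votes for $b$, then $a$ wins at once. Otherwise it is $a$ and $\PE^1=B$.

(a) There is a stalwart, and $\sigma_B$ is not identically zero. So whp $\sum_i\sigma_B(E_i)\ne0$. In the remaining case $\PE^1=B$, the decision at round one is therefore $a$ or $b$. If it is $a$, the dissenters have nothing left to disclose. If it is $b$, then $a$ wins in round two by Lemma~\ref{lem:det}(b).

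(b) Some agent holds only items of $B$, so there are initial $b$-voters. If the initial vote is $a$, then $b$ wins in round one by Lemma~\ref{lem:det}(c). Thus the initial loser wins whp. The three limits follow from the law of large numbers and, when $p_a=p_b$, from symmetry. \qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:salience}]
We use the standard representation of weighted sampling by exponential clocks. Let $\xi_e$, for $e\in E$, be independent exponential variables with mean $1$, and put $\omega=sr/((1-s)\ell)$. An item $e\in A$ arrives at time $\xi_e/\omega$, an item $f\in B$ at time $\xi_f$, and the agent keeps the first $k$ arrivals.

In this coupling $|A_i|$ is nondecreasing in $\omega$. For $\omega<\omega'$, there is positive probability that $\omega<\xi_e/\xi_f<\omega'$ for all $e\in A$ and $f\in B$. On this event $|A_i|$ rises from $0$ to $k$. So $p_a-p_b$ is strictly increasing in $s$. It is also continuous, tends to $-1$ as $s\to0$, and is positive at $s=\ell/m$ by Lemma~\ref{lem:pair}. Let $s^*$ be its zero and apply Theorem~\ref{thm:biased}(b). \qed
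\end{proof}
\end{document}
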